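# Reusing the Seed: Minimax Rates for Zeroth-Order Optimization of Discontinuous Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator $F(x,R)$ can be run at several inputs $x\in\mathbb R^d$ with the same random seed $R$. The value of doing so is well understood when $F(\cdot,R)$ is Lipschitz. We determine it for bounded simulators whose sample paths may jump, assuming that $\mathrm E|F(x,R)-F(y,R)|=O(\|x-y\|)$. Suppose that the mean of $F$ is strongly convex and $\beta$-smooth, that $T\ge d^2$ evaluations are available, and that each seed may be used $k\ge2$ times. We show that the minimax optimization error is
$$\Theta\left(\Big(\frac{d^2}{T\sqrt{\min\{k,d\}}}\Big)^{\frac{2\beta-2}{2\beta-1}}+\frac{d^2}{T}\right).$$
At high accuracy, adaptive reuse of seeds therefore saves a factor of order exactly $\sqrt d$ in evaluations over the best non-adaptive use. The upper bound comes from a gradient estimator whose control variate is a local majority vote. The lower bound hides the gradient in a sparse union of random balls.

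## 1 Introduction

The complexity of zeroth-order stochastic optimization has mainly been studied at two extremes. In the first, every evaluation carries independent noise (Polyak and Tsybakov, 1990; Shamir, 2013). In the second, the learner evaluates a Lipschitz sample path $F(\cdot,R)$ at two points, and most of the noise cancels in the difference (Agarwal et al., 2010; Duchi et al., 2015).

Many simulators fall between the two. When we tune a matching market, an auction or a classifier with hard decisions, we can fix the seed, but the output is piecewise constant in the parameters. A small perturbation usually changes nothing and occasionally changes a lot. Finite differences with a shared seed, or *common random numbers*, have been analyzed for such simulators since the 1990s. To our knowledge, it has remained open whether they are optimal, what the correct dependence on dimension is, and whether it pays to use a seed more than twice. We answer these questions for smooth, strongly convex objectives.

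An example shows what the usual variance calculation misses. Let $c\in\mathbb R^d$ and $b\in\mathbb R$ be Gaussian, let $h$ be small, and let $I$ be an independent Bernoulli variable with mean $h$. Put
$$F_1(x)=I\cdot\mathbf 1\{\langle c,x/h\rangle+b\ge0\},\qquad F_2(x)=\sqrt h\cdot\mathbf 1\{\langle c,x/h\rangle+b\ge0\}.$$
The two simulators have identical mean-square increments. However, $F_2$ varies a little on every seed, while $F_1$ varies a lot on a few seeds. With $F_1$, a learner can discard most seeds after a few evaluations and study the others closely.

The difficulty is that a jump may belong to a small island, in which case close study is wasted. Balancing these two possibilities produces an unexpected power of the dimension. Let $K$ be the rate at which jumps occur, and let $\gamma=\frac{2\beta-2}{2\beta-1}$. For large $T$, we obtain the following minimax errors.

| Access to the simulator | Minimax error |
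|---|---|
| $T$ evaluations, in one non-adaptive batch per seed | $(Kd^2/T)^\gamma$ |
| $T$ adaptive evaluations, at most $k$ per seed, $2\le k\le d$ | $(Kd^2/(T\sqrt k))^\gamma$ |
| $T$ adaptive evaluations, unlimited reuse | $(Kd^{3/2}/T)^\gamma$ |
| $T$ complete sample paths | $(Kd/T)^\gamma$ |

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 constructs our gradient estimator. Section 5 proves matching bounds for all $T,d,k$ and $K$, which are collected in Theorem 12. Section 6 returns to the example, proves the first and last rows of the table, and treats stable matching and nonconvex objectives.

## 2 Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Derivatives are measured in operator norm. We fix $\beta\ge2$ and $\alpha\in(0,1/20]$, and put $\ell=\lceil\beta\rceil-1$. Some upper bound on $\alpha$ is unavoidable because our objectives are bounded. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $\beta$.

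**Definition 1 (Simulator).** A simulator consists of a random seed $R$ and a jointly measurable function $F(x,R)\in[0,1]$, defined for $x\in3B$. Its objective is $f(x)=\mathrm E F(x,R)$. The objective is *admissible* if it is $\alpha$-strongly convex on $B$ and $\ell$ times differentiable on $3B$, with
$$\|D^\ell f(x)-D^\ell f(y)\|\le\|x-y\|^{\beta-\ell}.$$

**Definition 2 (Jump Rate).** A simulator has jump rate $K\in[1,\infty]$ if, for all $x\neq y$,
$$\mathrm E|F(x,R)-F(y,R)|\le K\|x-y\|.$$

This holds whenever $\Pr[F(x,R)\ne F(y,R)]\le K\|x-y\|$, which is a quantitative form of the discrete-regularity condition of Durvasula (2022). It also allows paths that vary continuously between their jumps. The value $K=\infty$ imposes no condition.

**Definition 3 (Minimax Error).** Let $R_1,R_2,\dots$ be independent hidden seeds. An algorithm makes at most $T$ queries $(x,j)$, and each returns $F(x,R_j)$. It may randomize, adapt to all earlier answers, and return to old seeds, but it may use each seed at most $k\in\{2,3,\dots,\infty\}$ times. It outputs $\hat x\in B$, with error $\mathrm Ef(\hat x)-\min_Bf$. We write $\mathcal E(T,k)$ for the minimax error over simulators with jump rate $K$ and admissible objective.

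We number seeds in order of first use. Throughout, $\tau=d^2/T$ and $M=\min\{k,d\}$. Our rate is
$$
r_M(\tau)=\begin{cases}\min\{1,\ \tau^{(\beta-1)/\beta}\}&\text{if }\tau\ge K^{-2\beta},\\[2pt] \big(K\tau/\sqrt M\big)^{\gamma}+K^2\tau&\text{if }\tau<K^{-2\beta}.\end{cases}
$$
Note that $r_M(\tau)\ge\min\{1,\tau\}$. In the second case, we use the scale
$$h_M=\big(K\tau/\sqrt M\big)^{\frac1{2\beta-1}}\le\frac1K,\qquad\text{for which}\qquad h_M^{2\beta-2}=\frac{K\tau}{h_M\sqrt M}=\big(K\tau/\sqrt M\big)^\gamma.\tag{1}$$

The lower bounds use the following form of the van Trees inequality (Gill and Levit, 1995).

**Theorem 4 (van Trees).** *Let an observation have a positive density $p_u$ that is continuously differentiable in $u\in B$. Suppose its score $\nabla_u\log p_u$ has mean zero, and its information $\mathrm E_u\|\nabla_u\log p_u\|^2$ is at most $J$ for all $u$. Let $0<\rho\le1$, and draw $u$ from the product of squared-cosine densities on $[-\rho/\sqrt d,\rho/\sqrt d]^d$. Then every estimator satisfies*
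$$\mathrm E\|\hat u-u\|^2\ge\frac{d^2}{J+\pi^2d^2/\rho^2}.$$

We also use a standard consequence of Jensen's inequality. If $\mathrm Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$, then every event $S$ of positive probability satisfies
$$\mathrm E[X\mid S]\le\sigma\sqrt{2\ln(1/\Pr[S])},\qquad \mathrm E\big[|X|\,\big|\,S\big]\le\sigma\sqrt{2\ln(2/\Pr[S])}.\tag{2}$$

## 3 Related Work

For independent noise, Polyak and Tsybakov (1990) found the exponent $(\beta-1)/\beta$. The dependence on dimension was studied by Shamir (2013) for $\beta=2$ and by Akhavan et al. (2024) for higher smoothness. Zhang et al. (2026) give sharp rates for $\beta>2$. The first case of $r_M$ corresponds to this literature, and we claim no novelty for that rate. For Lipschitz sample paths, Duchi et al. (2015) prove optimal rates for convex optimization with two or more evaluations per seed. Berahas et al. (2026) survey these oracle models.

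The closest work is on common random numbers in simulation (Glasserman and Yao, 1992; L'Ecuyer and Yin, 1998; Kleinman et al., 1999; Dai, 2016). When sample paths jump, a difference quotient at scale $h$ has variance of order $1/h$. For symmetric differences, this gives convergence of the iterates at rate $T^{-2/5}$, which corresponds to $\gamma$ at $\beta=3$. Ha et al. (2025) and Shashaani et al. (2026) study the effect of common random numbers on trust-region methods. These papers analyze particular algorithms. The exponent $\gamma$ is also familiar from smoothed maximum score estimation, where it is optimal in fixed dimension (Horowitz, 1993). Our contribution is the joint dependence on $T,d,k$ and $K$, which requires both a faster algorithm and a new lower bound.

Several ingredients have precedents. Spherical smoothing follows Flaxman et al. (2005). Differentiating a smooth surrogate and applying a score-function estimator to the remainder is the principle behind REBAR (Tucker et al., 2017). Lee et al. (2018) sample discontinuity surfaces using access to the program, and Chen et al. (2020) estimate the normal of a decision boundary from binary queries. Bounding Fisher information by the number of bits observed, for sub-Gaussian scores, is due to Barnes et al. (2020). The $\sqrt d$ separation rate of random balls is familiar from Charikar et al. (1998).

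## 4 A Majority Decomposition for Sample Paths

Below, $V,V_1,V_2,\dots$ are uniform on $B$, and $\zeta,\zeta_1,\zeta_2,\dots$ are uniform on the unit sphere. All are independent. For $x\in B$ and $0<h\le1$, put $f_h(x)=\mathrm Ef(x+hV)$. By the divergence theorem, every Lipschitz function $\psi$ satisfies
$$\mathrm E\nabla\psi(x+hV)=\frac dh\,\mathrm E[\psi(x+h\zeta)\zeta].\tag{3}$$
The usual two-point estimator
$$G_0=\frac dh\big(F(x+h\zeta,R)-F(x,R)\big)\zeta$$
therefore satisfies
$$\mathrm EG_0=\nabla f_h(x),\qquad \mathrm E\|G_0\|^2\le\frac{d^2}{h^2}\min\{1,Kh\}.\tag{4}$$

To improve on it, we first make the path binary. Draw one uniform $U\in[0,1]$ for the seed, and set $g(y)=\mathbf 1\{U\le F(y,R)\}$. Then
$$\mathrm Eg(y)=f(y),\qquad \Pr[g(y)\ne g(y')]\le K\|y-y'\|.\tag{5}$$

Fix an integer $1\le m\le d$ and put $\delta=m^{-1/2}$. For a fixed path $g$, let $\varphi(y)=\mathrm E_Vg(y+\delta hV)$ be its local average. The majority of three independent local evaluations has mean $\Psi(\varphi(y))$, where $\Psi(t)=3t^2-2t^3$. We decompose
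$$g=(g-\Psi\circ\varphi)+\Psi\circ\varphi.$$
The first part is small in mean square. The second has gradient $6\varphi(1-\varphi)\nabla\varphi$, and $2\varphi(1-\varphi)$ is the probability that two local evaluations disagree. We can therefore estimate $\nabla\varphi$ only when a disagreement occurs, with no need to divide by the probability of that event.

**The majority estimator.** All evaluations below use the same fresh seed.

1. Put $Y=x+h\zeta$, and compute
$$G_1=\frac dh\Big(g(Y)-\operatorname{Maj}_{i=1,2,3}\,g(Y+\delta hV_i)\Big)\zeta.$$
2. Put $Y'=x+hV$. If $g(Y'+\delta hV_4)=g(Y'+\delta hV_5)$, set $G_2=0$. Otherwise make $m$ more evaluations, and set
$$G_2=\frac{3d}{\delta h}\cdot\frac1m\sum_{i=1}^mg(Y'+\delta h\zeta_i)\zeta_i.$$
3. Return $G=G_1+G_2$.

**Theorem 5.** *For a simulator with jump rate $K<\infty$,*
$$\mathrm EG=\nabla f_h(x),\qquad \mathrm E\|G\|^2\le\frac{75Kd^2}{h\sqrt m}.$$
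*The estimator makes six evaluations, followed by $m$ more with probability at most $2Kh/\sqrt m$.*

**Proof.** All query points lie in $3B$. Fix $g$ and extend it by zero outside $3B$. The distributional gradient of the uniform density on a ball is a finite measure on its boundary. Since $g$ is bounded, it follows that $\varphi$ is Lipschitz, with
$$\nabla\varphi(y)=\frac d{\delta h}\,\mathrm E_\zeta[g(y+\delta h\zeta)\zeta]\quad\text{for almost every }y.$$
The point $Y'$ has a density. Hence, by (3),
$$\mathrm E[G_2\mid g]=\mathrm E_V\big[\big(6\varphi(1-\varphi)\nabla\varphi\big)(Y')\big]=\frac dh\,\mathrm E_\zeta\big[\Psi(\varphi(Y))\zeta\big].$$
We also have
$$\mathrm E[G_1\mid g]=\frac dh\,\mathrm E_\zeta\big[\big(g(Y)-\Psi(\varphi(Y))\big)\zeta\big].$$
Adding these and averaging over $g$ gives $\mathrm EG=\frac dh\mathrm E[f(x+h\zeta)\zeta]=\nabla f_h(x)$.

If $G_1\neq0$, at least two of the three votes differ from $g(Y)$. By (5) and Markov's inequality, this has probability at most $\frac32K\delta h$. Thus
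$$\mathrm E\|G_1\|^2\le\frac{3Kd^2}{2h\sqrt m}.$$

The two test points in Step 2 are at distance at most $2\delta h$, so they disagree with probability at most $2K\delta h$. Given $g$, $Y'$ and the test, the summands in $G_2$ are i.i.d. and have norm at most one. Their mean has norm at most $\sup_{\|e\|=1}\mathrm E|\langle e,\zeta\rangle|\le d^{-1/2}$. Their average therefore has second moment at most $1/m+1/d\le2/m$, and
$$\mathrm E\|G_2\|^2\le2K\delta h\cdot\frac{9d^2}{\delta^2h^2}\cdot\frac2m=\frac{36Kd^2}{h\sqrt m}.$$
The bound follows from $\|G\|^2\le2\|G_1\|^2+2\|G_2\|^2$. $\square$

As long as $m\le(Kh)^{-2}$, we gain a factor of order $\sqrt m$ over (4) at an expected cost of at most eight evaluations. The following standard lemma converts this into an optimization guarantee.

**Lemma 6.** *Let $f$ be admissible and $0<h\le1$. Suppose that for every $x\in B$ and $s\in\{h/\ell,2h/\ell,\dots,h\}$ we can draw a fresh vector with mean $\nabla f_s(x)$ and second moment at most $v$. Then $n\ell$ draws suffice for error $\lesssim h^{2\beta-2}+v/n$.*

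The proof is in Appendix A.

## 5 Upper and Lower Bounds

We begin with the upper bound.

**Proposition 7.** $\mathcal E(T,k)\lesssim r_M(\tau)$.

**Proof.** Every output has error at most one, and $r_M(\tau)\ge\min\{1,\tau\}$. We may thus assume that $\tau<1$ and $T\ge9\ell$. We apply Lemma 6 with $n=\lfloor T/(9\ell)\rfloor$.

If $\tau\ge K^{-2\beta}$, use $G_0$ with $h=\tau^{1/(2\beta)}$. By (4), the error is $\lesssim h^{2\beta-2}+\tau/h^2\lesssim\tau^{(\beta-1)/\beta}$.

Now let $\tau<K^{-2\beta}$. Using $G_0$ with $h=h_1$ gives error $\lesssim h^{2\beta-2}+K\tau/h\lesssim(K\tau)^\gamma$. This suffices when $k\le6$. For $k\ge7$, use the majority estimator with
$$h=h_M,\qquad m=\min\{k-6,\ d,\ \lfloor(Kh)^{-2}\rfloor\}.$$
By (1), $m\ge1$. Moreover, $m^{-1/2}\lesssim M^{-1/2}+Kh$, and no seed is used more than $k$ times. Theorem 5 and Lemma 6 give error
$$\lesssim h^{2\beta-2}+\frac{K\tau}{h\sqrt M}+K^2\tau\lesssim r_M(\tau).$$

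It remains to enforce the budget. Given the past, the cost of each of the $n\ell$ draws has mean at most $8$ and variance at most $2m$. By Chebyshev's inequality for the sum of the centered costs, the total exceeds $9n\ell$ with probability at most $2m/(n\ell)\lesssim\tau$. We stop and output $0$ if the next query would exceed the budget. This adds $\lesssim\tau\le r_M(\tau)$ to the error. $\square$

For the lower bounds, we hide a vector $u\in B$ in the law of a random function $H:\mathbb R^d\to[0,1]$. Given $h\in(0,1]$, define a simulator $F_u$ as follows. Its seed consists of a fair coin, a uniform $U\in[0,1]$ and a copy of $H$, all independent, and
$$F_u(x)=\begin{cases}\mathbf 1\{U\le2\alpha\|x\|^2\}&\text{on heads},\\ H(x/h)&\text{on tails}.\end{cases}$$
For $x,y\in3B$ and $j\in\{1,2\}$, we have
$$\mathrm E|F_u(x)-F_u(y)|^j\le6\alpha\|x-y\|+\tfrac12\mathrm E|H(x/h)-H(y/h)|^j.\tag{6}$$
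Since $6\alpha\le K/2$, the simulator has jump rate $K$ provided that
$$\mathrm E|H(z)-H(z')|\le Kh\|z-z'\|.\tag{7}$$

Let $w(z)=z/\sqrt{1+\|z\|^2}$, which is a $1$-Lipschitz map from $\mathbb R^d$ into $B$. The next lemma reduces optimization to estimating $u$.

**Lemma 8.** *Suppose that $\mathrm EH(z)=\Phi_u(\langle u,w(z)\rangle)$, and that for some $A>0$ and all $u\in B$,*
$$|\Phi_u'(0)-A|\le A\|u\|,\qquad \sup_{[-1,1]}|\Phi_u^{(j)}|\lesssim A\quad(1\le j\le\ell+1).$$
*Let $\hat x\in B$ be a function of an observation that satisfies the hypotheses of Theorem 4 with information at most $J$. Then for some $u$, the objective of $F_u$ is admissible and the error of $\hat x$ is*
$$\gtrsim\min\Big\{h^{2\beta-2},\ \frac{A^2}{h^2},\ \frac{A^2d^2}{h^2J}\Big\}.$$

The proof is in Appendix B.

To bound $J$, we give the learner a variable $Q$ whose law does not depend on $u$. It includes the algorithm's own randomness, and the coin and uniform variable of each seed. Given $Q$, the algorithm will be a deterministic procedure that asks a bounded number of yes-or-no questions. Let $\Pi$ be its transcript. In both of our constructions, the seed laws have smooth, positive densities with respect to a fixed measure, and $\Pi$ takes finitely many values. Theorem 4 thus applies to $(Q,\Pi)$, and the information is the average over $Q$ of the information in $\Pi$.

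**Lemma 9.** *Let $\xi_1,\dots,\xi_n$ be independent, with square-integrable, mean-zero scores $\sigma_1,\dots,\sigma_n$, and suppose their densities may be differentiated under the integral. If each question of a deterministic procedure concerns a single $\xi_i$, then every value of $\Pi$ corresponds to a product set, and the information in $\Pi$ is*
$$\sum_i\mathrm E\big\|\mathrm E[\sigma_i\mid\Pi]\big\|^2.$$

**Proof.** A transcript determines the questions asked, and each answer constrains one variable. This gives the product structure, so the $\xi_i$ remain independent given $\Pi$. The score of $\Pi$ is $\sum_i\mathrm E[\sigma_i\mid\Pi]$. For $i\ne j$, conditional independence gives
$$\mathrm E\big\langle\mathrm E[\sigma_i\mid\Pi],\mathrm E[\sigma_j\mid\Pi]\big\rangle=\mathrm E\langle\sigma_i,\sigma_j\rangle=0.\qquad\square$$

Our first construction uses one random halfspace per seed.

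**Proposition 10.** *If $\tau\ge K^{-2\beta}$, then $\mathcal E(T,\infty)\gtrsim\min\{1,\tau^{(\beta-1)/\beta}\}$. Otherwise, $\mathcal E(T,\infty)\gtrsim K^2\tau$.*

**Proof.** We include two parameters $\lambda,p\in(0,1]$ for later use. Take independent $c\sim N(u,\mathrm{Id})$, $b\sim N(0,1)$ and $I\sim\mathrm{Bernoulli}(p)$, and let
$$H(z)=\lambda I\cdot\mathbf 1\{\langle c,z\rangle+b\ge0\}.\tag{8}$$
Its mean is $\lambda p\,\Phi(\langle u,w(z)\rangle)$, where $\Phi$ is the normal distribution function. Lemma 8 therefore applies with $A=\lambda p/\sqrt{2\pi}$. The halfspace separates $z$ from $z'$ with probability at most $\mathrm E|\langle c,z-z'\rangle|/\sqrt{2\pi}\le\|z-z'\|$, so
$$\mathrm E|H(z)-H(z')|^j\le\lambda^jp\,\|z-z'\|\qquad(j=1,2).\tag{9}$$

Include the variables $I$ in $Q$, and call a seed *active* if $I=1$. Let $\Pi$ list the halfspace indicators at the queries to active seeds. The scores $c_1-u,\dots,c_T-u$ together form a standard Gaussian vector in $\mathbb R^{dT}$. Fix $Q$. By (2), the conditional mean of this vector given a transcript of probability $P$ has squared norm at most $2\ln(1/P)$. By Lemma 9, the information is at most twice the entropy of $\Pi$. The transcripts form a prefix-free binary code, so this entropy is at most their expected length. Averaging over $Q$, we may take
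$$J=2\sup_u\mathrm E_u[\text{number of queries to active seeds}]\le2T.\tag{10}$$

Now set $\lambda=p=1$. By (9), condition (7) holds for $h\in[1/K,1]$, and Lemma 8 gives error $\gtrsim\min\{h^{2\beta-2},\tau/h^2\}$. Take $h=\min\{1,\tau^{1/(2\beta)}\}$ in the first case and $h=1/K$ in the second. $\square$

The second construction accounts for the factor $\sqrt M$. We choose the radius of the balls so that finding one is about as informative as everything the learner can discover about it afterwards.

**Proposition 11.** *For every $0<h\le1/K$,*
$$\mathcal E(T,k)\gtrsim\min\Big\{h^{2\beta-2},\ \frac{K^2}M,\ \frac{K\tau}{h\sqrt M}\Big\}.$$

**Proof.** Put
$$\delta=M^{-1/2},\qquad a=\delta\sqrt d,\qquad q=K\delta h/3\le1/3.$$
Let $W$ be uniform on $aB$. For a unit vector $e$,
$$\mathrm E\langle e,W\rangle^{2j}=\frac{a^{2j}(2j-1)!!}{(d+2)(d+4)\cdots(d+2j)}\le\delta^{2j}(2j-1)!!,$$
and the odd moments vanish. Thus $\langle e,W\rangle$ satisfies the hypothesis of (2) with $\sigma=\delta$.

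*Construction.* Choose an integer $N$ large enough that $\eta:=\frac qN\big(\frac{a+1}a\big)^d\le\frac12$. Each seed has $N$ independent slots. A slot is empty with probability $1-\eta$. Otherwise it holds a center $c$, whose density with respect to the uniform distribution on $(a+1)B$ is
$$1+\tfrac12\sin\langle u,c\rangle.$$
This integrates to one by symmetry. A slot *covers* $y\in B$ if it holds a center in $y+aB$. Let $H(z)=1$ if some slot covers $w(z)$, and $H(z)=0$ otherwise.

Write $P_u$ for the law of one slot. For $y\in B$ and measurable $S\subseteq y+aB$,
$$P_u(S)=\frac qN\,\mathrm E\Big[\big(1+\tfrac12\sin\langle u,y+W\rangle\big)\mathbf 1\{y+W\in S\}\Big].\tag{11}$$

*The mean.* Let $\chi_u=\mathrm E\cos\langle u,W\rangle$, which lies in $[1-\|u\|^2/2,1]$. By (11) and the symmetry of $W$, we have $\mathrm EH(z)=\Phi_u(\langle u,w(z)\rangle)$, where
$$\Phi_u(t)=1-\Big(1-\frac qN\big(1+\tfrac12\chi_u\sin t\big)\Big)^N.$$
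Put $A=\frac q2(1-q/N)^{N-1}\in[q/4,q/2]$, so that $\Phi_u'(0)=A\chi_u$. For $j\ge1$, the $j$th derivative of $s\mapsto1-(1-qs/N)^N$ is at most $q^j\le q$ in absolute value on $[1/2,3/2]$. By the chain rule, $\Phi_u$ meets the hypotheses of Lemma 8.

*The jump rate.* The volume of the unit ball in dimension $d-1$ is at most $\sqrt d$ times that in dimension $d$. Translating a ball of radius $a$ by a distance $t$ therefore uncovers at most a fraction $t\sqrt d/a=t/\delta$ of it. By (11) and a union bound over slots,
$$\Pr[H(z)\ne H(z')]\le N\cdot\frac{3q}{2N}\cdot\frac{2\|w(z)-w(z')\|}\delta\le Kh\|z-z'\|.$$
This is (7).

*The information.* At a query $(x,j)$, we tell the learner, for every slot of seed $j$, whether it covers $w(x/h)$. We apply Lemma 9 with one variable per slot.

Fix a slot of seed $j$, and condition on $Q$ and on all other slots of all seeds. The transcript then partitions the states of the fixed slot into finitely many cells. By the product structure, the conditional expectation of this slot's term in Lemma 9 is
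$$\sum_{\text{cells }S}\mathcal I(S),\qquad \mathcal I(S):=\frac{\|\nabla_uP_u(S)\|^2}{P_u(S)},$$
where null cells are omitted.

Let $y_1,\dots,y_n\in B$ be the points at which coverage by this slot is tested when the slot is empty. One cell, $S_0$, consists of the states that cover none of these points. We group the other cells by the first point $y_t$ that they cover. Group $t$ consists of disjoint subsets of $y_t+aB$. It has at most $2^{k-1}$ cells, because at most $k-1$ further questions are asked about this slot.

For a cell $S$ in group $t$, put
$$\nu(S)=\Pr[y_t+W\in S],\qquad \mu(S)=\sup_{\|e\|=1}\mathrm E\big[|\langle e,W\rangle|\,\big|\,y_t+W\in S\big].$$
From (11) and $\|y_t\|\le1$, we get
$$P_u(S)\ge\frac q{2N}\nu(S),\qquad\|\nabla_uP_u(S)\|\le\frac q{2N}\nu(S)\big(1+\mu(S)\big).$$
Consequently, $\mathcal I(S)\le\frac qN\nu(S)(1+\mu(S)^2)$.

If $k\ge d$, then $a=1$ and $\mu(S)\le1$. If $k<d$, then $\delta^2=1/k$, and (2) gives
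$$\sum_{S\text{ in group }t}\nu(S)\mu(S)^2\le\frac2k\sum_{S\text{ in group }t}\nu(S)\ln\frac2{\nu(S)}\le\frac{2(k+1)\ln2}k\le3.$$
Here we used that the group, together with its complement in $y_t+aB$, is a partition into at most $2^k$ sets, and so has entropy at most $k\ln 2$. In both cases, each group contributes at most $4q/N$.

For the remaining cell, $\nabla_uP_u(S_0)=-\sum_{S\ne S_0}\nabla_uP_u(S)$. Since $P_u(S_0)\ge1-\eta\ge\frac12$, the Cauchy–Schwarz inequality gives
$$\mathcal I(S_0)\le\frac{1-P_u(S_0)}{P_u(S_0)}\sum_{S\neq S_0}\mathcal I(S)\le\frac{4qn}N.$$
The slot thus contributes at most $8qn/N$ in total.

Let $T_j$ be the actual number of queries to seed $j$. The slot is empty with probability at least $\frac12$, independently of $n$, and in that case $T_j=n$. Hence $\mathrm En\le2\,\mathrm ET_j$. Summing over slots and seeds, the information is at most
$$\sum_jN\cdot\frac{16q}N\,\mathrm ET_j\le16qT.$$

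Lemma 8 now gives error $\gtrsim\min\{h^{2\beta-2},\,q^2/h^2,\,q\tau/h^2\}$. Substituting $q=Kh/(3\sqrt M)$ completes the proof. $\square$

The three propositions combine to give our main result.

**Theorem 12.** *For all $d,T\ge1$, $k\in\{2,3,\dots,\infty\}$ and $K\in[1,\infty]$,*
$$\mathcal E(T,k)\asymp r_{\min\{k,d\}}(d^2/T).$$
*In particular, if $T>K^{2\beta}d^2$, then*
$$\mathcal E(T,k)\asymp\left(\frac{Kd^2}{T\sqrt{\min\{k,d\}}}\right)^{\frac{2\beta-2}{2\beta-1}}+\frac{K^2d^2}T.$$
*The lower bound holds even for simulators with values in $\{0,1\}$.*

**Proof.** Proposition 7 gives the upper bound. By Proposition 10, it remains to show that $\mathcal E(T,k)\gtrsim h_M^{2\beta-2}$ when $\tau<K^{-2\beta}$.

If $h_M>1/(K\sqrt M)$, then (1) gives $h_M^{2\beta-2}\le K^2\tau$, and Proposition 10 suffices. Otherwise $h_M^{2\beta-2}\le h_M^2\le K^2/M$, and the claim follows from Proposition 11 and (1). The simulators used in both propositions are binary. $\square$

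## 6 Applications

We first return to the simulators $F_1$ and $F_2$ of Section 1, which are both instances of (8). They show that the gain in Theorem 12 needs adaptivity within a seed, and that it cannot follow from a bound on mean-square increments alone. Call an algorithm *batched* if it submits all of its queries to a seed before seeing any answer from that seed. Finite-difference and simultaneous-perturbation methods that draw fresh seeds at each step are batched.

**Theorem 13.**

1. *The minimax error of batched algorithms, with batches of any size, is $\asymp r_1(d^2/T)$.*
2. *If Definition 2 is weakened to $\mathrm E|F(x,R)-F(y,R)|^2\le K\|x-y\|$, the minimax error is $\asymp r_1(d^2/T)$ for every $k\ge2$.*
3. *If the learner observes $T$ complete sample paths, the minimax error is $\asymp r_1(d/T)$.*

**Proof.** The estimator $G_0$ is batched, and (4) uses only the mean-square condition. The proof of Proposition 7 therefore gives the first two upper bounds. With a complete path, we can compute $\mathrm E_\zeta G_0$. By the Cauchy–Schwarz inequality in each direction, $\|\mathrm E_\zeta G_0\|^2\le\frac1d\mathrm E_\zeta\|G_0\|^2$. The same argument then gives the third upper bound, with $d/T$ in place of $\tau$.

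For the first two lower bounds, Proposition 10 leaves only the term $(K\tau)^\gamma$, for $\tau<K^{-2\beta}$. We use (8) with $h=h_1$.

In part 1, take $\lambda=1$ and $p=Kh$, so that (7) holds. The size of a batch is independent of whether its seed is active, so (10) gives $J\le2pT$. Lemma 8 gives error $\gtrsim\min\{h^{2\beta-2},K^2,K\tau/h\}=(K\tau)^\gamma$.

In part 2, take $\lambda=\sqrt{Kh}$ and $p=1$. The mean-square condition follows from (6) and (9). With $J\le2T$, Lemma 8 gives error $\gtrsim\min\{h^{2\beta-2},K/h,K\tau/h\}=(K\tau)^\gamma$.

In part 3, reveal $Q$ and the pairs $(c,b)$ of all active seeds. This determines the paths and has information $dpT$. The choices of $h,\lambda,p$ made in Proposition 10 and in part 1 then apply with $d/T$ in place of $\tau$. $\square$

**Tuning a Matching Market.** A jump rate can often be verified without knowing how the output depends on the simulator's discrete decisions. Consider $n$ students and $s$ schools with fixed capacities. The seed contains the students' preferences, features $v_{ij}\in\mathbb R^d$, and lottery numbers $b_{ij}$. School $j$ ranks student $i$ by $\langle x,v_{ij}\rangle+b_{ij}$, and a matching is computed by deferred acceptance.

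Assume that $\mathrm E|\langle e,v_{ij}\rangle|\le1$ for all unit vectors $e$. Assume also that each $b_{ij}$ is independent of the rest of the seed and has density at most $D$. The following quantifies the rank-swap argument that Durvasula (2022) used to prove discrete-regularity of stable matching.

**Proposition 14.** *Every measurable $[0,1]$-valued function of the seed and the matching has jump rate $\max\{1,Dsn^2\}$.*

**Proof.** The matchings at $x$ and $y$ agree unless some school $j$ reorders a pair $i,i'$. Given the rest of the seed, this requires $b_{ij}$ to lie in an interval of length $|\langle x-y,v_{ij}-v_{i'j}\rangle|$. The probability is at most $2D\|x-y\|$. We sum over the $s\binom n2$ choices of school and pair. $\square$

This rate does not depend on $d$, and Theorem 5 applies to every such statistic. Admissibility of the objective is a separate assumption.

**Nonconvex Objectives.** The gain in Theorem 5 does not require convexity.

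**Proposition 15.** *Let a simulator on $\mathbb R^d$ have jump rate $K$, and let $\nabla f$ be $1$-Lipschitz. For $0<\epsilon\le1/K$, one can find $\hat x$ with $\mathrm E\|\nabla f(\hat x)\|^2\le\epsilon^2$ using $O(Kd^{3/2}\epsilon^{-5}+K^2d^2\epsilon^{-4})$ evaluations in expectation.*

**Proof.** Take $h=\epsilon/2$ and $m=\min\{d,\lfloor(Kh)^{-2}\rfloor\}$. The majority estimator has bias at most $h$, expected cost at most eight, and second moment at most $v=O(Kd^{3/2}/\epsilon+K^2d^2)$. A gradient step of size $\eta$ satisfies
$$\mathrm Ef(x-\eta G)\le f(x)-\frac\eta2\big(\|\nabla f(x)\|^2-h^2\big)+\frac{\eta^2v}2.$$
Since $0\le f\le1$, a uniformly chosen iterate among the first $n$ has expected squared gradient norm at most $2/(\eta n)+h^2+\eta v$. Take $\eta=\epsilon^2/(4v)$ and $n=\lceil16v/\epsilon^4\rceil$. $\square$

The same argument with the two-point estimator gives $O(Kd^2\epsilon^{-5})$.

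## 7 Conclusion

We determined the minimax error of smooth, strongly convex optimization with common random numbers, for bounded simulators with a given jump rate. Two evaluations per seed are optimal among batched methods. At high accuracy, following up on observed jumps reduces the number of evaluations by a factor of order $\sqrt{\min\{k,d\}}$, and no algorithm can gain more.

Three questions remain. First, our algorithm is given $K$, $\alpha$ and $\beta$, and we did not track the dependence on $\alpha$. It would be useful to adapt to these parameters. Second, the majority estimator is unbiased under any modulus of continuity in Definition 2, but we have matched it with a lower bound only for the linear modulus. Third, we do not know whether the nonconvex bound of Proposition 15 is optimal.

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

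A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 2024.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

J. Chen, M. I. Jordan, and M. J. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. *IEEE Symposium on Security and Privacy*, 2020.

L. Dai. Convergence rates of finite difference stochastic approximation algorithms. Technical report, 2016.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

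N. Durvasula. Extending universal approximation guarantees: a theoretical justification for the continuity of real-world learning tasks. arXiv:2212.07934, 2022.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 1992.

Y. Ha, S. Shashaani, and R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. *SIAM Journal on Optimization*, 2025.

J. L. Horowitz. Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 1993.

N. L. Kleinman, J. C. Spall, and D. Q. Naiman. Simulation-based optimization with stochastic approximation using common random numbers. *Management Science*, 1999.

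S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

P. L'Ecuyer and G. Yin. Budget-dependent convergence rate of stochastic approximation. *SIAM Journal on Optimization*, 1998.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

S. Shashaani, C. Cartis, and K. J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part II. arXiv:2611.18174, 2026.

G. Tucker, A. Mnih, C. J. Maddison, D. Lawson, and J. Sohl-Dickstein. REBAR: low-variance, unbiased gradient estimates for discrete latent variable models. *NeurIPS*, 2017.

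H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

## Appendix A. Proof of Lemma 6

We combine Richardson extrapolation with the averaging scheme of Lacoste-Julien et al. (2012).

By Taylor's theorem, $\nabla f_s(x)=\mathrm E\nabla f(x+sV)$ is within $s^{\beta-1}$ of a polynomial in $s$ of degree at most $\ell-1$ whose constant term is $\nabla f(x)$. Choose weights $\omega_1,\dots,\omega_\ell$ that solve the Vandermonde system
$$\sum_{i=1}^\ell\omega_i(i/\ell)^j=\mathbf 1\{j=0\},\qquad0\le j\le\ell-1.$$
Combine one draw at each scale $ih/\ell$ with these weights. The result $\bar G$ estimates $\nabla f(x)$ with bias of norm at most $\bar b\lesssim h^{\beta-1}$ and second moment at most $\bar v\lesssim v$.

Start at $x_1=0$. Let $x_{t+1}$ be the projection of $x_t-\eta_t\bar G_t$ onto $B$, where $\eta_t=4/(\alpha(t+1))$. Let $x^*$ minimize $f$ on $B$, and put $D_t=\mathrm E\|x_t-x^*\|^2$. We use strong convexity, nonexpansiveness of the projection, and the inequality $\bar b\|x_t-x^*\|\le\bar b^2/\alpha+\alpha\|x_t-x^*\|^2/4$. These give
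$$
\begin{aligned}
\mathrm Ef(x_t)-f(x^*)&\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t\bar v}2+\frac{\bar b^2}\alpha-\frac\alpha4D_t\\
&=\frac\alpha8\big((t-1)D_t-(t+1)D_{t+1}\big)+\frac{2\bar v}{\alpha(t+1)}+\frac{\bar b^2}\alpha.
\end{aligned}
$$
Multiply by $t$ and sum over $t\le n$. The terms involving $D_t$ telescope to a nonpositive number. By convexity, $\hat x=\frac2{n(n+1)}\sum_{t\le n}t\,x_t$ satisfies
$$\mathrm Ef(\hat x)-f(x^*)\le\frac{4\bar v}{\alpha(n+1)}+\frac{\bar b^2}\alpha.\qquad\square$$

## Appendix B. Proof of Lemma 8

We first check that the derivatives of $w$ are bounded independently of $d$. Write a line as $z_0+se$, with $\|e\|=1$ and $z_0\perp e$, and put $\kappa=\sqrt{1+\|z_0\|^2}\ge1$. Then
$$w(z_0+se)=\frac{z_0/\kappa+(s/\kappa)e}{\sqrt{1+(s/\kappa)^2}}.$$
The $j$th derivative in $s$ is bounded by a constant depending only on $j$. By polarization, so is $\|D^jw\|$. We also have $w(0)=0$ and $Dw(0)=\mathrm{Id}$.

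Let $\varepsilon\in(0,1)$ be a small constant, to be chosen in terms of $\alpha$ and $\beta$. The implicit constants in the bounds on $\psi_u$ and $x_u$ below do not depend on $\varepsilon$. Put
$$\rho=\varepsilon\min\{h^\beta/A,\ 1,\ d/\sqrt J\},$$
and consider $\|u\|\le\rho$.

*Admissibility.* Since $2\alpha\|x\|^2\le1$ on $3B$, the objective of $F_u$ is
$$f^u(x)=\alpha\|x\|^2+\psi_u(x),\qquad\psi_u(x)=\tfrac12\Phi_u(\langle u,w(x/h)\rangle).$$
Every term of the chain rule for a derivative of $\psi_u$ contains a factor $u$. Hence
$$\|D^j\psi_u\|\lesssim A\rho h^{-j}\le\varepsilon h^{\beta-j}\qquad(1\le j\le\ell+1).\tag{12}$$
Using $j=\ell+1$ when $\|x-y\|\le h$, and $j=\ell$ otherwise, we obtain
$$\|D^\ell\psi_u(x)-D^\ell\psi_u(y)\|\lesssim\varepsilon\|x-y\|^{\beta-\ell}.$$
The quadratic term adds $2\alpha$ to this Hölder constant when $\beta=2$, and nothing when $\beta>2$. Taking $j=2$ in (12) gives $\|D^2\psi_u\|\lesssim\varepsilon$. Thus $f^u$ is admissible when $\varepsilon$ is small.

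*The minimizer.* Put
$$x_u=-\frac{Au}{4\alpha h},\qquad s=\frac{A\rho}{4\alpha h}.$$
For small $\varepsilon$, we have $\|x_u\|\le s\le1$. Since $\nabla\psi_u(0)=\Phi_u'(0)u/(2h)$,
$$\|\nabla f^u(x_u)\|\le\frac{|\Phi_u'(0)-A|\,\|u\|}{2h}+\|x_u\|\sup\|D^2\psi_u\|\lesssim\varepsilon s.$$
Let $x_u^*$ minimize $f^u$ on $B$. Strong convexity and first-order optimality give $\alpha\|x_u-x_u^*\|\le\|\nabla f^u(x_u)\|$. We may therefore fix $\varepsilon$ so that $\|x_u-x_u^*\|\le s/20$.

*Estimation.* Apply Theorem 4 to $\hat u=-4\alpha h\hat x/A$. As $J\le d^2/\rho^2$, we get $\mathrm E\|\hat u-u\|^2\ge\rho^2/11$ under the prior. Equivalently, $\mathrm E\|\hat x-x_u\|^2\ge s^2/11$. By the triangle inequality in $L^2$,
$$\mathrm E\|\hat x-x_u^*\|^2\ge s^2\Big(\frac1{\sqrt{11}}-\frac1{20}\Big)^2\ge\frac{s^2}{16}.$$
By strong convexity, some $u$ with $\|u\|\le\rho$ has error at least
$$\frac{\alpha s^2}{32}\gtrsim\min\Big\{h^{2\beta-2},\ \frac{A^2}{h^2},\ \frac{A^2d^2}{h^2J}\Big\}.\qquad\square$$
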